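# THE UNIFORM CLT FOR MARTINGALE DIFFERENCE ARRAYS: A COUNTEREXAMPLE, AND A SHORT PROOF UNDER DOMINATED CONDITIONAL LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Jun and Levental stated a uniform central limit theorem for martingale difference arrays under uniformly integrable entropy and a Lipschitz condition on the conditional variances. We show that the statement is false, even for bounded functions of a stationary ergodic Markov chain. It therefore has no proof at full strength. We then give a short proof of a corrected theorem for conditionally centered functions of adapted observations, indexed by a pointwise measurable class. The Lipschitz condition is replaced by a stronger one: with probability tending to one, the averaged conditional laws are dominated by a fixed finite measure under which the envelope is square integrable. The proof compares the martingale with a Poisson process by Jensen's inequality. Under a corresponding domination condition it extends to classes changing with $n$.

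## 1. Introduction

This paper concerns the uniform central limit theorem for function-indexed martingale difference arrays under uniformly integrable entropy.

For independent observations there are two classical sufficient conditions. One is bracketing entropy; see Ossiander [13]. The other is uniform entropy; see Pollard [14] and, for triangular arrays, Ziegler [19]. Conditions of bracketing type were carried over to martingales by Levental [10], Bae and Levental [3], and Nishiyama [12]. Bae, Jun and Levental [2], extending Bae and Choi [1], stated a martingale theorem under uniform entropy.

That theorem cannot be proved as stated. We give an example satisfying all the hypotheses of Theorems 1 and 2 and Corollary 1 of [2] in which the supremum of the process tends to infinity. The example uses the known gap between VC dimension and sequential complexity; see Littlestone [11] and Rakhlin, Sridharan and Tewari [17]. The additional point is that this gap survives the variance condition of [2].

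We then prove the conclusions of [2] under stronger hypotheses, chiefly a domination condition on the conditional laws of the observations. All the dependence is handled by one convexity lemma, which bounds the martingale by a centered Poisson process. What remains is the classical argument for independent points, and we include it. Neither Freedman's inequality nor restricted chaining is needed.

The ideas behind the convexity lemma are not ours. Its single step is Le Cam's Poissonization inequality; see Section 3.5 of [18]. Replacing the unobserved future by an independent sample is the random playout of Rakhlin, Shamir and Sridharan [16], used with Poisson samples by Haghtalab *et al.* [8]. Haghtalab, Roughgarden and Shetty [9] and Block *et al.* [5] reduce adapted data with bounded conditional densities to independent data by coupling. The closest results known to us are in Section 4 of Ercan [7], where adapted sums obeying a deterministic budget are compared in convex order with Poisson and other Lévy laws. We prove directly the form that we need.

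Let $\{V_{nj}(f): j\le j(n)\}$ be square integrable martingale differences with respect to $\mathcal E_{n0}\subseteq\mathcal E_{n1}\subseteq\cdots$. The index $f$ ranges over a class $\mathcal F$ of measurable functions on a space $\mathbf X$, with finite measurable envelope $F$. Write $E_{n,j-1}$ for expectation given $\mathcal E_{n,j-1}$, and put
$$S_n(f)=\sum_{j\le j(n)}V_{nj}(f),\qquad \sigma_n^2(f,g)=\sum_{j\le j(n)}E_{n,j-1}\big(V_{nj}(f)-V_{nj}(g)\big)^2 .$$

For a measure $\gamma$, write $\gamma(f)=\int f\,d\gamma$ and $\|f\|_\gamma=\gamma(f^2)^{1/2}$. Let $N(\epsilon,\mathcal F,\gamma)$ be the least number of closed $\|\cdot\|_\gamma$-balls of radius $\epsilon$, with arbitrary centers, that cover $\mathcal F$. The class has *uniformly integrable entropy* if
$$\int_0^\infty\sup_{\gamma:\,0<\|F\|_\gamma<\infty}\sqrt{\ln N(\epsilon\|F\|_\gamma,\mathcal F,\gamma)}\,d\epsilon<\infty .$$
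We also use
$$J(\theta)=J(\theta,\mathcal F,F)=\sup_\gamma\int_0^\theta\sqrt{\ln\big(2N(\epsilon\|F\|_\gamma,\mathcal F,\gamma)\big)}\,d\epsilon,$$
where $\gamma$ runs over finitely supported measures with $0<\|F\|_\gamma<\infty$. Uniformly integrable entropy implies $J(\theta)\to0$ as $\theta\downarrow0$. Since the integrand is nonincreasing,
$$J(x)\le J(\theta)(1+x/\theta)\qquad(x\ge0,\ \theta>0).\tag{1}$$
The letter $C$ denotes universal constants, and $P^*$ denotes outer probability.

## 2. The main results

Let $\mu$ be a measure with $\mu(F^2)<\infty$, and let $d(f,g)=\|f-g\|_\mu$. Consider the following conditions, with $0/0=0$.

- **(A)** $P^*\{\sup_{f,g\in\mathcal F}\sigma_n^2(f,g)/d^2(f,g)\ge L\}\to0$ for some constant $L$.
- **(B)** For each $f$, $\sum_jE_{n,j-1}V_{nj}(f)^2$ converges in probability to a positive constant.
- **(C)** $\sum_jE\big[V_{nj}(F)^2\,1\{V_{nj}(F)>\delta\}\big]\to0$ for each $\delta>0$.
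- **(D)** The finite dimensional distributions of $S_n$ converge to those of a Gaussian process $Z$.

Suppose that $\mathcal F$ has uniformly integrable entropy. Theorem 1 of [2], with its random measures all equal to $\mu$, asserts that (A) and (C) imply
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P^*\Big\{\sup_{d(f,g)<\eta}|S_n(f)-S_n(g)|>\epsilon\Big\}=0\quad\text{for all }\epsilon>0.\tag{2}$$
Theorem 2 of [2] asserts that (A)–(D), even with (C) in its weaker conditional form, imply $S_n\Rightarrow Z$ in $B(\mathcal F)$. Here $B(\mathcal F)$ is the space of bounded functions on $\mathcal F$ with the supremum norm, and $\Rightarrow$ means convergence of the outer expectations of all bounded continuous functionals. Both assertions fail.

**Theorem 1.** *There are a stationary ergodic Markov chain $(\xi_j)$ with marginal law $\mu$, and a countable class $\mathcal F$ with envelope $F\equiv2$ and uniformly integrable entropy, with the following properties. The variables $V_{nj}(f)=n^{-1/2}f(\xi_j)$, $1\le j\le n$, form a martingale difference array satisfying* (A)–(D). *For every $\eta>0$,*
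$$\sup_{d(f,g)<\eta}|S_n(f)-S_n(g)|\to\infty\quad\text{in probability}.$$

In particular $\sup_{\mathcal F}|S_n|\to\infty$ in probability, so $S_n$ has no weak limit in $B(\mathcal F)$. The construction is in Section 4.

For the positive results, let $\xi_{nj}$ be $\mathcal E_{nj}$-measurable observations in a standard Borel space $\mathbf X$, with $EF^2(\xi_{nj})<\infty$. Let $K_{nj}$ be a regular conditional law of $\xi_{nj}$ given $\mathcal E_{n,j-1}$, and put
$$\nu_n=\sum_{j\le j(n)}K_{nj}.$$
An inequality between measures means an inequality on every measurable set. A class is *pointwise measurable* if it has a countable subclass such that every member of the class is a pointwise limit of a sequence from that subclass.

The maximal inequality concerns one row, so we omit $n$.

**Theorem 2.** *Let $\mathcal F$ be pointwise measurable with $J(1)<\infty$. Put $G=\sup_{f\in\mathcal F}|f|$ and $S(f)=\sum_{j\le m}(f(\xi_j)-K_j(f))$. Let $\Lambda$ be a nonrandom finite measure with $\Lambda(F^2)<\infty$. Then for all $\eta,\delta,\theta>0$,*
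$$E\Big[1\{\nu\le\Lambda\}\sup_{\|f-g\|_\Lambda<\eta}|S(f)-S(g)|\Big]\le CJ(\theta)\Big(\|F\|_\Lambda+\frac r\theta\Big),$$
*where*
$$r^2=\eta^2+\delta J(1)\|F\|_\Lambda+\Lambda\big(G^21\{G>\delta\}\big).$$

This gives the corrected uniform CLT.

**Theorem 3.** *Let $\mathcal F$ be pointwise measurable with uniformly integrable entropy, and let*
$$V_{nj}(f)=n^{-1/2}\big(f(\xi_{nj})-K_{nj}(f)\big).$$
*Suppose that, for a constant $L>0$ and a nonrandom finite measure $\mu$ with $\mu(F^2)<\infty$,*
$$P\{n^{-1}\nu_n\le L\mu\}\to1.\tag{3}$$
*Then* (2) *holds. If* (D) *also holds, then $Z$ is centered, it has a version with bounded, uniformly $d$-continuous paths, and $S_n\Rightarrow Z$ in $B(\mathcal F)$.*

*Proof.* Replacing $\mu$ by $L\mu$, we may take $L=1$. Apply Theorem 2 to the class $n^{-1/2}\mathcal F$, with $\Lambda=n\mu$ and $\theta=\eta$. The function $J$ is unchanged by this scaling, and
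$$r^2\le\eta^2+\delta J(1)\|F\|_\mu+\mu\big(F^21\{F>\delta\sqrt n\}\big).$$
Use (3) and Markov's inequality, let $n\to\infty$, and then let $\delta\downarrow0$. The upper limit in (2) is at most $C\epsilon^{-1}J(\eta)(\|F\|_\mu+1)$, which tends to zero with $\eta$. This proves (2).

The entropy condition makes $(\mathcal F,d)$ totally bounded. On a totally bounded pseudometric space, (2) and convergence of the finite dimensional distributions imply weak convergence to a limit with bounded, uniformly continuous paths [15, Theorem 10.2].

Finally, stop $S_n(f)$ just before the first $j$ at which $K_{n1}+\dots+K_{nj}\le n\mu$ fails. This rule is predictable, so the stopped sum has mean zero and second moment at most $\mu(f^2)$. It equals $S_n(f)$ with probability tending to one. Uniform integrability gives $EZ(f)=0$. $\square$

**Remark 1.** (1) Suppose that $K_{nj}(f)=0$ for all $f\in\mathcal F$, as in Theorem 1. Up to the value of $L$, condition (A) then asks that $n^{-1}\nu_n(h^2)\le L\mu(h^2)$ for all differences $h=f-g$, with probability tending to one. Condition (3) asks the same for all measurable $h$.

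(2) Condition (3) holds if $j(n)=n$ and all the $K_{nj}$ have $\mu$-densities bounded by $L$. No stationarity or mixing is required.

(3) Take the array of Theorem 3 with $\mathcal F=\{1_{(-\infty,t]}:t\in\mathbb R\}$, a finite $\mu$, and atomless $K_{nj}$. Then (A) implies (3), so the assertions of [2] are correct in this case. Indeed, outside the event in (A), every interval $I=(s,t]$ satisfies
$$n^{-1}\sum_jK_{nj}(I)(1-K_{nj}(I))\le L\mu(I).$$
Cut $I$ into intervals of mass at most $\epsilon$ under every $K_{nj}$, add the inequalities, and let $\epsilon\downarrow0$. This gives $n^{-1}\nu_n\le L\mu$ on intervals, and hence on Borel sets.

## 3. Proof of the maximal inequality

For a finite measure $\lambda$, let $\Pi_\lambda=\sum_{i\le\kappa}\delta_{Y_i}$ be a Poisson process of intensity $\lambda$. Thus $\kappa$ is Poisson with mean $\lambda(\mathbf X)$, and $Y_1,Y_2,\dots$ are independent of one another and of $\kappa$, with law $\lambda/\lambda(\mathbf X)$. We set $\Pi_0=0$. A sum of independent Poisson processes is Poisson, and the intensities add.

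The first lemma removes the dependence. Each observation uses up a part $K_j$ of $\Lambda$, and we keep a Poisson process in place of the part that remains.

**Lemma 1.** *Let $h:\mathbf X\to\mathbb R^p$ be $\Lambda$-integrable, and let $\|\cdot\|$ be a norm on $\mathbb R^p$. With $c=1-e^{-1}$,*
$$c\,E\big[1\{\nu\le\Lambda\}\,\|S(h)\|\big]\le E\|\Pi_\Lambda(h)-\Lambda(h)\|.$$

*Proof.* For $\lambda\le\Lambda$ put
$$\Delta_\lambda=\Pi_\lambda(h)-\lambda(h),\qquad U(x,\lambda)=E\|x+\Delta_\lambda\|.$$
The function $U$ is convex in $x$, and $U(x,\lambda)\ge\|x\|$ by Jensen's inequality. Expanding over the values of $\kappa$ shows that $U$ is jointly measurable.

Let $K\le\lambda$ be a probability measure. For $\Pi_K$ we have $P(\kappa\ge1)=c$ and $E(\kappa-1)^+=1-c$. Hence
$$E(\Delta_K\mid Y_1)=c\,\big(h(Y_1)-K(h)\big).$$
Split $\Pi_\lambda$ into independent processes $\Pi_K$ and $\Pi_{\lambda-K}$. Jensen's inequality given $Y_1$ yields
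$$U(x,\lambda)=EU(x+\Delta_K,\lambda-K)\ge\int U\big(x+c(h(y)-K(h)),\,\lambda-K\big)\,K(dy).\tag{4}$$

The events $B_k=\{K_1+\dots+K_k\le\Lambda\}$ decrease in $k$. Also $B_k\in\mathcal E_{k-1}$, because the inequality can be tested on a countable generating algebra. Put
$$M_k=\sum_{j\le k}1_{B_j}\big(h(\xi_j)-K_j(h)\big),\qquad \lambda_k=\Lambda-\sum_{j\le k}1_{B_j}K_j\ \ge0 .$$
Then
$$E\big[U(cM_k,\lambda_k)\mid\mathcal E_{k-1}\big]\le U(cM_{k-1},\lambda_{k-1}).$$
On $B_k$ this is (4) with $K=K_k$, and off $B_k$ it is an equality. Therefore
$$cE\|M_m\|\le EU(cM_m,\lambda_m)\le U(0,\Lambda).$$
Since $M_m=S(h)$ on $B_m=\{\nu\le\Lambda\}$, the lemma follows. $\square$

From now on $\Pi=\Pi_\Lambda$. The rest of the section follows the classical proof for independent data: symmetrization, Dudley's chaining [6], and a bound for the squares as in [14] and Section 2.5 of [18].

**Lemma 2.** *Let $\mathcal H$ be a finite class with envelope $H\in\mathcal L_2(\Lambda)$, and put $s^2=E\max_{h\in\mathcal H}\Pi(h^2)$. For every $\theta>0$,*
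$$E\max_{h\in\mathcal H}|\Pi(h)-\Lambda(h)|\le CJ(\theta,\mathcal H,H)\Big(\|H\|_\Lambda+\frac s\theta\Big).$$
*In particular, the left side is at most $CJ(1,\mathcal H,H)\|H\|_\Lambda$.*

*Proof.* Let $R(h)=\sum_{i\le\kappa}\varepsilon_ih(Y_i)$, where the $\varepsilon_i$ are independent random signs. Let $(\Pi',R')$ be an independent copy of $(\Pi,R)$. The vectors $\Pi-\Pi'$ and $R+R'$, indexed by $\mathcal H$, have the same law: at any $u$ in the span of $\mathcal H$, both have characteristic functional $\exp\{2\Lambda(\cos u-1)\}$. By Jensen's inequality,
$$E\max_h|\Pi(h)-\Lambda(h)|\le E\max_h|\Pi(h)-\Pi'(h)|\le2E\max_h|R(h)|.$$

Condition on the points of $\Pi$, and write $E_\varepsilon$ for expectation over the signs. Since $E_\varepsilon e^{tR(u)}\le e^{t^2\|u\|_\Pi^2/2}$, any $M$ functions with $\|u\|_\Pi\le a$ satisfy $E_\varepsilon\max|R(u)|\le a\sqrt{2\ln(2M)}$.

Let $\sigma=\max_h\|h\|_\Pi$, which we may assume positive. Put $r_k=2^{-k}\sigma$ and $N(x)=N(x,\mathcal H,\Pi)$. For $k\ge1$ fix a minimal $r_k$-cover, and let $h_k$ be a center within $r_k$ of $h$. Put $h_0=0$. Then $R(h)=\sum_{k\ge1}R(h_k-h_{k-1})$. At level $k$ there are at most $N(r_k)^2$ differences, each of norm at most $3r_k$. Hence
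$$E_\varepsilon\max_h|R(h)|\le6\sum_{k\ge1}r_k\sqrt{\ln(2N(r_k))}\le12\int_0^\sigma\sqrt{\ln(2N(x))}\,dx .$$
By (1), the integral is at most
$$\|H\|_\Pi\,J\big(\sigma/\|H\|_\Pi,\mathcal H,H\big)\le J(\theta,\mathcal H,H)\big(\|H\|_\Pi+\sigma/\theta\big).$$
Take expectations, using $E\|H\|_\Pi\le\|H\|_\Lambda$ and $E\sigma\le s$. For the last assertion take $\theta=1$ and use $s\le\|H\|_\Lambda$. $\square$

*Proof of Theorem 2.* By dominated convergence, on $\{\nu\le\Lambda\}$ the supremum may be taken over the countable subclass. By monotone convergence it then suffices to treat a finite set $\mathcal H$ of differences $h=f-g$ with $\|h\|_\Lambda<\eta$. Taking differences of centers gives $N(2\epsilon,\mathcal H,\gamma)\le N(\epsilon,\mathcal F,\gamma)^2$, so
$$J(\theta,\mathcal H,2F)\le\sqrt2\,J(\theta).$$
Apply Lemma 1 with the maximum norm on $\mathbb R^{\mathcal H}$, and then Lemma 2. It remains only to show that $s^2\le Cr^2$.

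The function $\psi(x)=\min(x^2,4\delta^2)$ is $4\delta$-Lipschitz, and $h^2=\psi(h)$ on $\{G\le\delta\}$. Thus the class $\mathcal Q=\{h^21\{G\le\delta\}:h\in\mathcal H\}$ has envelope $8\delta F$, and
$$J(1,\mathcal Q,8\delta F)\le J(1,\mathcal H,2F)\le\sqrt2\,J(1).$$
Each $q\in\mathcal Q$ has $\Lambda(q)\le\eta^2$, and $h^2\le4G^2$. The last assertion of Lemma 2 therefore gives
$$s^2\le\eta^2+E\max_{q\in\mathcal Q}|\Pi(q)-\Lambda(q)|+4\Lambda\big(G^21\{G>\delta\}\big)\le Cr^2.\qquad\square$$

## 4. Construction of the counterexample

The observations descend a rapidly branching tree, and the functions are indexed by paths. A fixed path is unlikely to be followed, which keeps the conditional variances small. The path actually followed gains one unit at every step.

*Proof of Theorem 1.* Steps 1–4 give a nonstationary example, which already contradicts [2]. Step 5 makes it stationary.

**Step 1. The class.** Put $b_k=2^{2^k}$ and $A_k=\{\pm1,\dots,\pm b_k^2\}$. Let $W=\bigcup_{k\ge1}A_1\times\dots\times A_k$ be the set of nonempty finite words. For $v\in W$, let $|v|$ be its length, and let $\bar v$ be $v$ with the sign of its last letter reversed. Let $I_t$ be the set of nonempty prefixes of $t\in W$, including $t$.

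Let $\mathbf X=W\times\{-1,1\}^W$ and $\mu=\pi\otimes\beta$. Here $\beta$ is the law of independent fair signs, and $\pi$ is for now any probability on $W$. For a finitely supported $a:W\to\mathbb R$, define
$$h_a(v)=a(v)-a(\bar v),\qquad g_a(w)=\sum_{u\in W}\frac{a(u)w(u)}{b_{|u|}},\qquad f_a(v,w)=h_a(v)+g_a(w).$$
With $\|a\|^2=\sum_ua(u)^2/b_{|u|}^2$, we have
$$\mu(f_a^2)=\pi(h_a^2)+\|a\|^2.\tag{5}$$
Write $h_t,g_t,f_t$ when $a=1_{I_t}$, and let $\mathcal F=\{f_t:t\in W\}$. Then $|f_t|\le2$.

If $s$ is the prefix of $t$ of length $m$, then
$$|g_t-g_s|\le 2/b_{m+1},\qquad |h_t(v)-h_s(v)|\le1\{|v|>m\}.\tag{6}$$
In particular $d(f_s,f_t)\to0$ as $m\to\infty$, uniformly over such pairs.

**Step 2. The entropy.** Let $0<\epsilon<1$, and let $m\ge1$ be least with $2/b_{m+1}\le\epsilon$. Then $b_m\le4/\epsilon$. The number of words of length at most $m$ is $\sum_{k\le m}2^kb_k^4/16\le b_m^5$. By (6), $\{g_t\}$ has an $\epsilon$-net in the supremum norm of size at most $(4/\epsilon)^5$.

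The sets $I_t$ shatter no pair of words. If $u$ is a proper prefix of $v$, no $I_t$ contains $v$ without $u$. If neither is a prefix of the other, no $I_t$ contains both. A class of sets that shatters no pair has $\mathcal L_2$ covering numbers at most $C\epsilon^{-2}$ under every probability measure [18, Theorem 2.6.4]. This applies to both terms of $h_t(v)=1_{I_t}(v)-1_{I_t}(\bar v)$.

Consequently $N(3\epsilon,\mathcal F,\gamma)\le C\epsilon^{-9}$ for every probability $\gamma$. Since the envelope is constant, $\mathcal F$ has uniformly integrable entropy.

**Step 3. The hypotheses.** Start from the empty word $v_0$, and obtain $v_j$ from $v_{j-1}$ by appending an independent uniform letter of $A_j$. Let $(w_j)$ be an independent i.i.d. sequence with law $\beta$. Put $\xi_j=(v_j,w_j)$, and write $E_{j-1}$ for expectation given the observations before time $j$.

Suppose that, given the past, $v_j$ is a known word followed by a uniform letter of $A_k$. Then $v_j$ and $\bar v_j$ have the same conditional law, so $E_{j-1}h_a(v_j)=0$. Moreover
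$$E_{j-1}h_a(v_j)^2\le4E_{j-1}a(v_j)^2\le\frac4{2b_k^2}\sum_{|u|=k}a(u)^2\le2\|a\|^2 .$$
With (5), this gives
$$E_{j-1}f_a(\xi_j)=0,\qquad E_{j-1}f_a(\xi_j)^2\le3\|a\|^2\le3\mu(f_a^2).\tag{7}$$
Thus $V_{nj}(f)=n^{-1/2}f(\xi_j)$ is a martingale difference array. Taking $a=1_{I_s}-1_{I_t}$ gives $\sigma_n^2\le3d^2$, so (A) holds with $L=4$. Condition (C) holds because $V_{nj}(F)=2/\sqrt n$.

For fixed $t$ we have $f_t(\xi_j)=g_t(w_j)$ whenever $j>|t|$. Hence (B) holds with limit $\|1_{I_t}\|^2>0$, and (D) follows from the multivariate CLT for i.i.d. vectors.

**Step 4. The conclusion fails.** Let $m=\lceil n/2\rceil$, $s=v_m$ and $t=v_n$. For $j\le n$ we have $h_t(v_j)-h_s(v_j)=1\{j>m\}$. By (6), at every sample point,
$$S_n(f_t)-S_n(f_s)\ge\frac{n-m}{\sqrt n}-\frac{2\sqrt n}{b_{m+1}}\to\infty,\qquad\text{while } d(f_s,f_t)\to0 .$$

**Step 5. Stationarity.** Change the transitions as follows. From a word of length $k$, append a uniform letter with probability $(k/(k+1))^{3/2}$. Otherwise restart at a uniform one-letter word. The runs between restarts are i.i.d., and their length $\ell$ satisfies $P(\ell\ge k)=k^{-3/2}$. Since $E\ell<\infty$, this irreducible chain is positive recurrent.

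Take $\pi$ to be its invariant law, and start from $v_0\sim\pi$. Then $\xi_j=(v_j,w_j)$ is stationary and ergodic with marginal $\mu$. Each transition is a mixture of two laws of the kind treated in Step 3, so (7), (A) and (C) still hold. The ergodic theorem gives (B), with limit $\mu(f^2)>0$. Normalized sums of stationary ergodic square integrable martingale differences are asymptotically normal [4]. Applied to linear combinations, this gives (D).

Now put $m=\lceil n^{3/5}\rceil$, and number the runs that start after time $0$ as $1,2,\dots$. Each of the following events has probability tending to one.

- The first $\lfloor n/(2E\ell)\rfloor$ runs end by time $n$. This follows from the law of large numbers.
- One of these runs reaches length $2m$, since $n(2m)^{-3/2}\to\infty$.
- The run in progress at time $0$ never reaches length $m$, since its final length is finite.
- No two of the first $n$ runs reach length $m$ with the same $m$th letter. The exceptional probability is at most $n^2/(2b_m^2)$.

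On their intersection, choose a run as in the second event. Let $s$ and $t$ be its words of lengths $m$ and $2m$. The function $h_t-h_s$ vanishes except at words extending $s$, and no other run visits such a word by time $n$. Hence $\sum_{j=1}^n(h_t-h_s)(v_j)=m$. By (6),
$$S_n(f_t)-S_n(f_s)\ge\frac m{\sqrt n}-\frac{2\sqrt n}{b_{m+1}}\to\infty,$$
while $d(f_s,f_t)\to0$. $\square$

**Remark 2.** The example also rules out three weakenings of (3).

(1) It is not enough to impose (A) on the linear span of $\mathcal F$, since (7) holds there.

(2) The dominating measure cannot be an arbitrary random measure. The choice $\mu_n=n^{-1}\nu_n$ dominates trivially, but $\|f-g\|_{\mu_n}^2\le3d^2(f,g)$, so equicontinuity fails in that metric too.

(3) Convergence of $n^{-1}\nu_n$ to $\mu$ in total variation is not enough. In Step 5 it holds almost surely, by the ergodic theorem and Scheffé's lemma on the countable set $W$.

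## 5. Classes of functions changing with $n$

Since Theorem 2 is nonasymptotic, both the class and the space of observations may vary with $n$. Let $(T,\rho)$ be a totally bounded pseudometric space. Let the adapted observations $\xi_{nj}$ take values in a standard Borel space $\mathbf X_n$. Let $\mathcal F_n=\{f_{n,t}:t\in T\}$ be a pointwise measurable class on $\mathbf X_n$, with an envelope $F_n$ satisfying $EF_n^2(\xi_{nj})<\infty$. Put $G_n=\sup_t|f_{n,t}|$. With the normalization absorbed into the functions, define
$$S_n(t)=\sum_{j\le j(n)}\big(f_{n,t}(\xi_{nj})-K_{nj}(f_{n,t})\big).$$

**Theorem 4.** *In this setting, suppose that there are nonrandom finite measures $\Lambda_n$ such that*

1. *$P\{\nu_n\le\Lambda_n\}\to1$;*
2. *$M:=\sup_n\|F_n\|_{\Lambda_n}<\infty$, and $\Lambda_n(G_n^21\{G_n>\delta\})\to0$ for each $\delta>0$;*
3. *$\lim_{a\downarrow0}\limsup_n\sup_{\rho(s,t)<a}\|f_{n,s}-f_{n,t}\|_{\Lambda_n}=0$;*
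4. *$\lim_{\theta\downarrow0}\limsup_nJ(\theta,\mathcal F_n,F_n)=0$.*

*Then* (2) *holds with $(T,\rho)$ in place of $(\mathcal F,d)$. If* (D) *also holds, then $S_n\Rightarrow Z$ in $B(T)$ for a version of $Z$ with bounded, uniformly $\rho$-continuous paths.*

*Proof.* Condition 4 and inequality (1) give $\limsup_nJ(1,\mathcal F_n,F_n)<\infty$. Given $\eta>0$, condition 3 provides $a>0$ such that, for large $n$, $\rho(s,t)<a$ implies $\|f_{n,s}-f_{n,t}\|_{\Lambda_n}<\eta$. Apply Theorem 2 with $\theta=\eta$, let $n\to\infty$, and then let $\delta\downarrow0$. Conditions 1 and 2 give
$$\limsup_nP^*\Big\{\sup_{\rho(s,t)<a}|S_n(s)-S_n(t)|>\epsilon\Big\}\le\frac{C(M+1)}\epsilon\limsup_nJ(\eta,\mathcal F_n,F_n).$$
The right side tends to zero with $\eta$. Weak convergence follows as in Theorem 3. $\square$

**Remark 3.** (1) Theorem 4 also covers arrays that are not evaluations of $f$. Let $T=\mathcal F$ be a countable class with uniformly integrable entropy. Suppose that kernels $y\mapsto\mu_{n,y}$ from $\mathbf X_n$ to $\mathbf X$ satisfy
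$$|f_{n,g}(y)-f_{n,g'}(y)|\le\|g-g'\|_{\mu_{n,y}}\quad(g,g'\in\mathcal F),\qquad F_n(y)=\|F\|_{\mu_{n,y}}.$$
For a finitely supported $\gamma$, put $\gamma'=\int\mu_{n,y}\,\gamma(dy)$. Then $\|F_n\|_\gamma=\|F\|_{\gamma'}$ and $N(2\epsilon,\mathcal F_n,\gamma)\le N(\epsilon,\mathcal F,\gamma')$. So condition 4 holds, and only conditions 1–3 remain to be checked.

(2) For row-wise independent observations with their natural filtrations, $\nu_n$ is nonrandom, and condition 1 holds automatically with $\Lambda_n=\nu_n$. In particular, Theorem 4 and the Lindeberg–Feller theorem recover Theorem 2.11.22 of [18] for pointwise measurable classes on standard Borel spaces.

## References

[1] J. Bae and M. J. Choi, *The uniform CLT for martingale difference of function-indexed process under uniformly integrable entropy*, Commun. Korean Math. Soc. **14** (1999), 581–595.

[2] J. Bae, D. Jun, and S. Levental, *The uniform CLT for martingale difference arrays under the uniformly integrable entropy*, Bull. Korean Math. Soc. **47** (2010), 39–51.

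[3] J. Bae and S. Levental, *Uniform CLT for Markov chains and its invariance principle: a martingale approach*, J. Theoret. Probab. **8** (1995), 549–570.

[4] P. Billingsley, *The Lindeberg–Lévy theorem for martingales*, Proc. Amer. Math. Soc. **12** (1961), 788–792.

[5] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin, *Smoothed online learning is as easy as statistical learning*, arXiv:2202.04690, 2022.

[6] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Funct. Anal. **1** (1967), 290–330.

[7] E. Ercan, *Vector balancing in convex order*, arXiv:2609.38228, 2026.

[8] N. Haghtalab, Y. Han, A. Shetty, and K. Yang, *Oracle-efficient online learning for beyond worst-case adversaries*, arXiv:2202.08549, 2022.

[9] N. Haghtalab, T. Roughgarden, and A. Shetty, *Smoothed analysis with adaptive adversaries*, arXiv:2102.08446, 2021.

[10] S. Levental, *A uniform CLT for uniformly bounded families of martingale differences*, J. Theoret. Probab. **2** (1989), 271–287.

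[11] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Machine Learning **2** (1988), 285–318.

[12] Y. Nishiyama, *Weak convergence of some classes of martingales with jumps*, Ann. Probab. **28** (2000), 685–712.

[13] M. Ossiander, *A central limit theorem under metric entropy with $L_2$ bracketing*, Ann. Probab. **15** (1987), 897–919.

[14] D. Pollard, *A central limit theorem for empirical processes*, J. Austral. Math. Soc. Ser. A **33** (1982), 235–248.

[15] D. Pollard, *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, Hayward, CA, 1990.

[16] A. Rakhlin, O. Shamir, and K. Sridharan, *Relax and randomize: from value to algorithms*, Advances in Neural Information Processing Systems **25**, 2012.

[17] A. Rakhlin, K. Sridharan, and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields **161** (2015), 111–153.

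[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer-Verlag, New York, 1996.

[19] K. Ziegler, *Functional central limit theorems for triangular arrays of function-indexed processes under uniformly integrable entropy conditions*, J. Multivariate Anal. **62** (1997), 233–272.
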